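\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Reweighting Makes Kernel Regression Robust\\ Exactly for Doubly Non-negative Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-weighted regression is fragile: in high dimension, corrupting an exponentially small fraction of the training data can overturn almost every prediction. We determine when this can be repaired by reweighting the samples. For products of a positive kernel, a reweighting that is robust uniformly in the dimension exists if and only if the kernel's Gram matrices are doubly non-negative. If they are, scaling the Gram matrix to be doubly stochastic limits the effect of an $\eps$-fraction of corruptions to $O(\eps\log(1/\eps)/\log\log(1/\eps))$. The constant is universal, and this order is sharp for that scaling. If they are not, every reweighting fails in dimension $d$ under a $d^{-1/5}$-fraction of corruptions. We also obtain finite-sample risk bounds under outliers and covariate perturbations, and give an example in which min-max reweighting over log-determinant or Bures-Wasserstein balls breaks down.
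\end{abstract}

\section{Introduction}

Given training samples $(z_i,y_i)_{i=1}^N$ and a query covariate $z$, a kernel smoother makes its prediction by solving
\begin{equation}\label{eq:erm}
\min_\beta~\sum_{i=1}^N K(z,z_i)\,w_i\,\ell(\beta,z_i,y_i).
\end{equation}
The kernel $K$ localizes the loss $\ell$ around the query. The sample weights $w_i\ge0$ are classically all equal, but the statistician is free to change them.

\begin{example}[Nadaraya-Watson (NW) estimator]\label{ex:NW}
For $\ell(\beta,z,y)=(\beta-y)^2$, problem~\eqref{eq:erm} is solved by
\[
\wh m(z)=\frac{\sum_i K(z,z_i)w_iy_i}{\sum_i K(z,z_i)w_i}.
\]
With equal weights this is the NW estimate of $\EE[Y\mid Z=z]$~\cite{nadaraya,watson}. Other losses give locally linear regression, local quantiles and local classifiers.
\end{example}

We distinguish two classes of kernels.

\begin{definition}[Positive kernel]
A positive kernel is a symmetric function $K:\mc Z\times\mc Z\to(0,\infty)$. Its $d$-dimensional product kernel on $\mc Z^d$ is $K^{\otimes d}(z,z')=\prod_{j=1}^dK(z^{(j)},z'^{(j)})$.
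\end{definition}

\begin{definition}[Doubly non-negative kernel]
A positive kernel is doubly non-negative if, in addition, every Gram matrix $\wh\Omega=(K(z_i,z_j))_{i,j}$ is positive semidefinite.
\end{definition}

The Gaussian kernel $\exp(-\|z-z'\|_2^2/2h^2)$ is doubly non-negative, as are the Laplacian, Cauchy and Mat\'ern kernels. By the Schur product theorem, the property passes from $K$ to $K^{\otimes d}$. The kernel $\exp(-|z-z'|^4)$ on $\R$ does not have it.

With equal weights, a few samples can dominate the predictions at most queries. The total influence of a sample is the quantity controlled in Stone's consistency theorem~\cite{stone77}, and for averages over balls its worst case is a kissing number, which is exponential in the dimension~\cite{aldaz}. Le, Nguyen, Yamada, Blanchet and Nguyen~\cite{le} proposed to protect kernel regression against small samples and corrupted data by reweighting. They argued that the Gram matrix should remain doubly non-negative in the process, and they gave two tractable min-max schemes that respect this constraint. Their evidence of robustness is empirical. This leaves two questions. Can reweighting provably make a kernel smoother robust? And is double non-negativity only a modelling convenience, or is it the reason why reweighting can work?

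The weights that we analyze are classical: they scale the Gram matrix to be doubly stochastic~\cite{sinkhorn,marshall}. This scaling has been used to symmetrize image filters~\cite{milanfar}, and it is known to remove heteroskedastic noise from Gaussian affinities in high dimension~\cite{landa,landacheng}. It is also an entropic transport plan from the data to themselves. General stability bounds for such plans have constants that depend on the cost and the regularization, that is, on the kernel~\cite{eckstein}. Positive definiteness is known to make Sinkhorn divergences non-negative~\cite{feydy}, and to govern the spectrum of the NW smoother~\cite{cornillon}. Minimax rates for regression under poisoning have been obtained with other estimators~\cite{zhao,li}. To our knowledge, it was not known which kernels can be made robust by reweighting.

\medskip\noindent\textbf{Contributions.} We answer both questions.
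\begin{itemize}
\item For every doubly non-negative kernel, the doubly stochastic weights make the smoother non-expansive in the Hellinger sense. We find the exact order of its worst-case bias under corruption, which is within a sub-logarithmic factor of the best possible. The bounds do not depend on the kernel, the bandwidth, the dimension, the design or the sample size.
\item For products of every other positive kernel, no reweighting is robust uniformly in the dimension. This holds even if the weights may depend on the responses and take unlimited time to compute.
\item We prove an out-of-sample risk bound that covers small samples, outliers and covariate perturbations at once. We also give an example in which this bound is small, while both min-max estimators of~\cite{le} fail.
\end{itemize}

\noindent\textbf{Organization of the paper.} Section~\ref{sec:framework} sets up the framework and states the main theorem. Sections~\ref{sec:pos} and~\ref{sec:neg} treat its two directions. Section~\ref{sec:risk} applies the results to the estimation of conditional expectations. Complete proofs are in the Appendix.

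\medskip\noindent\textbf{Notations.} A sample is written $x=(z,y)\in\mc Z\times\R$, and $K(x,x')$ means $K(z,z')$. For finite signed measures, $K\nu(x)=\int K(x,x')\nu(\mathrm dx')$ and $\inner{\nu}{\nu'}_K=\int K\nu\dd\nu'$. If $K$ is doubly non-negative, this form defines a seminorm $\|\cdot\|_K$. For finitely supported non-negative measures we put
\[
\TV(P,Q)=\tfrac12\sum|P-Q|,\qquad \BC(P,Q)=\sum\sqrt{PQ},\qquad H(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2.
\]
Probability measures satisfy $1-\BC\le\TV\le\sqrt{1-\BC^2}$.

\section{A Framework for Robust Reweighting}\label{sec:framework}

A \emph{data set} is a finitely supported probability measure $P$ on $\mc Z\times\R$, for instance an empirical measure.

\begin{definition}[Reweighting scheme]\label{def:scheme}
A reweighting scheme assigns to each data set $P$ a non-zero, non-negative measure $w$ carried by the support of $P$. The local law at a query $x$ and the weighting matrix are
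\[
P_x(x')=\frac{K(x,x')w(x')}{Kw(x)},\qquad \Omega_P(x,x')=P(x)P_x(x').
\]
\end{definition}

The map $P\mapsto w$ is arbitrary. The only restriction is that all queries share the same weights. Without some such restriction the kernel would play no role, since query-dependent weights could cancel it. Problem~\eqref{eq:erm} minimizes the expected loss under $P_x$, which depends on $x$ only through its covariate.

\begin{definition}[Worst-case bias]
The worst-case bias of a scheme at corruption level $\eps\in(0,1)$ is
\[
\mc B(\eps)=\sup\Big\{\sum_xP(x)\,\TV(P_x,Q_x)~:~P,Q\text{ data sets},~\TV(P,Q)\le\eps\Big\}.
\]
\end{definition}

The adversary may thus replace an $\eps$-fraction of the data, covariates included. For any loss with values in $[0,1]$, the normalized objective of~\eqref{eq:erm} then moves by at most $\mc B(\eps)$, uniformly in $\beta$ and on average over the queries. Every scheme has $\mc B(\eps)\ge\eps$: take $P$ uniform on $N$ samples, delete the $\lfloor\eps N\rfloor$ samples with the largest column sums in $\Omega_P$, and let $N\to\infty$. Without reweighting, the bias is far larger.

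\begin{proposition}[Equal weights always fail]\label{prop:plain}
For every non-constant positive kernel $K$ there is $c>0$ such that, for all $d$, the scheme $w=P$ with the kernel $K^{\otimes d}$ has $\mc B(e^{-cd})\ge1-e^{-cd}$.
\end{proposition}

Our main result says when this failure can be repaired.

\begin{theorem}[Dichotomy]\label{thm:main}
There are universal constants $C,\eps_0>0$ such that the following statements are equivalent for every positive kernel $K$.
\begin{enumerate}
\item[(i)] $K$ is doubly non-negative.
\item[(ii)] The kernels $K^{\otimes d}$, $d\ge1$, admit reweighting schemes whose worst-case biases $\mc B_d$ satisfy $\lim_{\eps\downarrow0}\sup_d\mc B_d(\eps)=0$.
\item[(iii)] They admit reweighting schemes with $\displaystyle\sup_d\mc B_d(\eps)\le C\eps\,\frac{\log(1/\eps)}{\log\log(1/\eps)}$ for all $\eps\le\eps_0$.
\end{enumerate}
\end{theorem}

Statement (ii) is a dimension-free form of qualitative robustness~\cite{hampel}, and (iii) clearly implies it. Theorem~\ref{thm:tv} shows that (i) implies (iii), and Theorem~\ref{thm:neg} shows that (ii) implies (i).

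\section{Reweighting a Doubly Non-negative Kernel}\label{sec:pos}

In this section, $K$ is any doubly non-negative kernel on any set. It need not be a product kernel.

\begin{definition}[Balanced scheme]
The balanced weights of $P$ are the non-negative solution $w$ of
\begin{equation}\label{eq:balance}
w(x)\,Kw(x)=P(x)\qquad\text{for all }x.
\end{equation}
\end{definition}

Equation~\eqref{eq:balance} is the optimality condition for the strictly convex and coercive function $\frac12\|w\|_K^2-\sum_xP(x)\log w(x)$ of the weights on the support of $P$. Its solution therefore exists and is unique, and one convex program serves all queries and all losses. The weighting matrix is $\Omega_P=\mathrm{diag}(w)\,\wh\Omega\,\mathrm{diag}(w)$. It is doubly non-negative, and both of its marginals equal $P$.

Equal marginals bound the influence of a corrupted response. They do not by themselves protect against corrupted covariates, which change all the weights. That protection comes from positive semidefiniteness.

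\begin{theorem}[Non-expansiveness]\label{thm:hell}
For all data sets $P$ and $Q$, the balanced scheme satisfies
\[
\sum_x\frac{P(x)+Q(x)}2\,\big(1-\BC(P_x,Q_x)^2\big)\le1-\BC(P,Q)^2.
\]
Equality holds when all covariates coincide. In particular, $\sum_xP(x)\TV(P_x,Q_x)^2\le4\,\TV(P,Q)$.
\end{theorem}

On average, the local laws are thus no further apart than the data sets. The proof uses the inequality $\inner{w}{w'}_K\le1$ between balanced weights, which also underlies the positivity of Sinkhorn divergences~\cite{feydy}. Theorem~\ref{thm:hell} gives $\mc B(\eps)\le2\sqrt\eps$. The true order is almost linear.

\begin{theorem}[Sharp worst-case bias]\label{thm:tv}
There are universal constants $c,C,\eps_0>0$ such that, for every doubly non-negative kernel and every $\eps\le\eps_0$, the balanced scheme satisfies
\[
\mc B(\eps)\le C\eps\,\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]
For the Gaussian kernel on $\R$, the reverse inequality holds with $c$ in place of $C$.
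\end{theorem}

\noindent\textbf{Sketch of Proof of Theorem~\ref{thm:tv}.} Let $T\psi(x)=\sum_{x'}P_x(x')\psi(x')$ be the smoothing operator. An infinitesimal relative change $g$ of the data causes the relative change $\psi=(I+T)^{-1}g$ of the weights. Since $T$ is positive semidefinite, this inverse is a contraction on $L^2(P)$. It has no uniform bound on $L^1(P)$, and the theorem follows from the rate at which its norm can grow near $L^1(P)$.

\begin{proposition}[Resolvent bound]\label{prop:res}
There is a universal constant $C$ such that, for all $\eta\in(0,1/16]$ and all functions $\psi$,
\[
\|\psi\|_{L^{1+\eta}(P)}\le\frac{C}{\eta\log(1/\eta)}\,\|(I+T)\psi\|_{L^{1+\eta}(P)}.
\]
\end{proposition}

We integrate this bound along the segment from $P$ to $Q$, with $\eta=1/\log(1/\eps)$. For the lower bound we place rapidly growing masses on a lattice, along which a small corruption travels with alternating sign.

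\section{Impossibility of Reweighting Other Kernels}\label{sec:neg}

We now show that a single Gram matrix with a negative eigenvalue defeats every scheme.

\begin{theorem}[Breakdown of every scheme]\label{thm:neg}
Let $K$ be a positive kernel that is not doubly non-negative. There is $d_0$, depending only on $K$, with the following property. For every $d\ge d_0$ and every reweighting scheme for $K^{\otimes d}$, there are data sets $P,Q$ and a function $f:\R\to[0,1]$ such that
\[
\TV(P,Q)\le d^{-1/5}\qquad\text{and}\qquad\sum_xP(x)\,\big|\EE_{P_x}f(Y)-\EE_{Q_x}f(Y)\big|>\frac15.
\]
In particular, $\mc B_d(d^{-1/5})>1/5$.
\end{theorem}

Suppose that the scheme ignores the responses, in the sense that $w(x)=P(x)u(z)$ with $u$ determined by the law of the covariates. Replacing each response $y$ by $f(y)$ then shows that the estimate $\wh m$ of Example~\ref{ex:NW} itself moves by more than $1/5$ on average.

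\medskip\noindent\textbf{Sketch of Proof of Theorem~\ref{thm:neg}.} A negative eigenvalue yields two positive vectors that violate the Cauchy-Schwarz inequality. Their tensor powers form two groups of samples, labelled $+1$ and $-1$, each of which the kernel links mostly to the other group. We take many independent blocks of this kind, and we tilt block $j$ slightly towards a hidden sign $\sigma_j$.

Draw a query from the data and a neighbor from its local law. A robust scheme cannot rely on a small set of samples, so the neighbor is usually typical of the data. The blowing-up method~\cite{agk} then shows that the weights cannot overcome the kernel: the two samples have opposite labels in almost all blocks. Adding their labels cancels most of the noise and doubles the tilt. One such pair therefore reveals far more about $\sigma$ than one sample does. A correlation test, of the kind used in fingerprinting and tracing attacks~\cite{tardos,dwork}, then distinguishes the local laws of two nearly identical data sets.

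\begin{remark}[Kernels with zeros]
The proof needs only one Gram matrix that has positive entries and is not positive semidefinite. It therefore applies to the Epanechnikov kernel $(1-|z-z'|^2)_+$ as well. Indeed, for the points $-\frac14,0,\frac14$ and $v=(1,-2,1)^\top$ we have $v^\top\wh\Omega v=0$ but $\wh\Omega v\ne0$. The proof does not cover the box kernel.
\end{remark}

\section{Risk Bounds for Conditional Expectations}\label{sec:risk}

We turn to random samples and fresh queries. Let $K$ be a bounded, continuous, doubly non-negative kernel on a metric space $\mc Z$. Let $(Z,Y)$ have a law $P$ with compact support in $\mc Z\times[0,1]$. The Appendix shows that some non-negative measure $w$ satisfies $Fw=P$, where $F=Kw$. The population smoother and its effective degrees of freedom are
\[
m_K=\frac{K(yw)}F,\qquad \mc N=\EE\Big[\frac{K(Z,Z)}{F(Z)^2}\Big].
\]
The number $\mc N$ is the trace of the population smoothing operator.

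\begin{theorem}[Risk under adversarial corruption]\label{thm:risk}
Draw $N$ independent samples from $P$. An adversary inspects them and replaces at most $\eps N$ of them by arbitrary points of $\mc Z\times[0,1]$. The NW estimate $\wh m$ with the balanced weights of the corrupted data satisfies
\[
\Big(\EE\|\wh m-m_K\|_{L^2(P)}^2\Big)^{1/2}\le4\sqrt{\mc N/N}+3\sqrt\eps.
\]
\end{theorem}

\begin{corollary}[Outliers and covariate perturbations]\label{cor:gauss}
Suppose that $Z$ lies in the unit ball of $\R^d$, and that $m(z)=\EE[Y\mid Z=z]$ is $1$-Lipschitz. Let the adversary also move every covariate by a distance at most $\delta$ before making the replacements. For the Gaussian kernel with $h\sqrt d=\max\{3N^{-1/(d+2)},2\sqrt{d\delta}\}$,
\[
\Big(\EE\|\wh m-m\|_{L^2(P)}^2\Big)^{1/2}\le7N^{-1/(d+2)}+3\sqrt\eps+4\sqrt{d\delta}.
\]
\end{corollary}

No density is assumed for $Z$. The first term is the minimax rate for clean data~\cite{stone82}. The order of the second is unavoidable, because the adversary can erase an isolated cluster of mass of order $\eps$. Other estimators are known to attain rates of this form~\cite{li}. Here they are attained by reweighting alone, with absolute constants.

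The estimators of~\cite{le} choose new weights for each query, so they fall outside Definition~\ref{def:scheme}. Let $\wh\Omega$ now be the Gram matrix of the query, indexed by $0$, and the training covariates. For the squared loss, these estimators minimize
\begin{equation}\label{eq:minmax}
L(\beta)=\max_\Omega~2\sum_{i=1}^N\Omega_{0i}(\beta-y_i)^2,
\end{equation}
where $\Omega$ ranges over the doubly non-negative matrices within divergence $\rho$ of $\wh\Omega$. The divergence is either the log-determinant divergence or the squared Bures-Wasserstein distance.

\begin{proposition}[Breakdown of min-max reweighting]\label{prop:minmax}
Fix $\eps\in(0,1/2)$, a radius $\rho\ge0$ and a Gaussian bandwidth $h$. For each $N$ there are a law $P$ with $Y\equiv0$, in dimension $N^3$, and an adversary replacing at most $\eps N$ samples, such that the following holds as $N\to\infty$. At an independent query, both minimizers of~\eqref{eq:minmax} converge in probability to $1/(1+2\eps(1-\eps))>2/3$. The balanced estimate has root mean square error at most $3\sqrt\eps+o(1)$.
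\end{proposition}

\noindent\textbf{Concluding Remarks.} The class of kernels singled out in~\cite{le} is the right one: among products of a positive kernel, it is exactly the class that sample reweighting can make robust in all dimensions. The weights that achieve this equalize the influence of the samples. Two questions remain open. We do not know whether some other scheme attains $\mc B(\eps)=O(\eps)$ for all doubly non-negative kernels. Also, the data sets in Theorem~\ref{thm:neg} have size exponential in $d$, and we do not know how small they can be made.

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:framework}}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Since $K$ is not constant, there are two points $z_1,z_2$ whose Gram matrix is not constant. Hence some law $\mu$ on $\{z_1,z_2\}$, charging both points, has $K\mu(z_1)\ne K\mu(z_2)$. The transition matrix $M(z,z')=K(z,z')\mu(z')/K\mu(z)$ has a unique invariant law, which is proportional to $\mu\cdot K\mu$. Therefore $\nu=\mu M$ differs from $\mu$.

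Let $B\subset\{z_1,z_2\}^d$ consist of the sequences in which the frequency of $z_1$ is closer to $\nu(z_1)$ than to $\mu(z_1)$. By Hoeffding's inequality, $\mu^{\otimes d}(B)\le e^{-cd}$ and $\nu^{\otimes d}(B)\ge1-e^{-cd}$ for some $c>0$. Let $P$ have covariate law $\mu^{\otimes d}$ and responses $0$, and obtain $Q$ by changing the responses on $B$ to $1$. Then $\TV(P,Q)=\mu^{\otimes d}(B)$, while $\sum_xP(x)\TV(P_x,Q_x)=\nu^{\otimes d}(B)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:pos}}

Throughout this subsection, $w,w'$ are the balanced weights of $P,Q$, and $F=Kw$, $F'=Kw'$. Because $K\ge0$ and $2g(x)g(x')\le g(x)^2+g(x')^2$, every non-negative measure $v$ satisfies
\begin{equation}\label{eq:schur}
\|gv\|_K^2\le\int g^2\,Kv\dd v.
\end{equation}
Comparing both weighting matrices with $P(x)Q_x(x')$ gives
\begin{equation}\label{eq:joint}
\Big|\sum_xP(x)\TV(P_x,Q_x)-\TV(\Omega_P,\Omega_Q)\Big|\le\TV(P,Q).
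\end{equation}

\begin{lemma}[Stability of the weights]\label{lem:weights}
For finitely supported non-negative measures $P,Q$ of any total mass, $\big\|\,|w-w'|\,\big\|_K\le2H(P,Q)$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:schur} with $v=w+w'$ and $g=|w-w'|/v$. Since $(w-w')^2/v\le2(\sqrt w-\sqrt{w'})^2$ and $F+F'\ge2\sqrt{FF'}$,
\[
\big\|\,|w-w'|\,\big\|_K^2\le2\sum(\sqrt w-\sqrt{w'})^2(F+F')\le2\|w+w'\|_K^2-8\sum\sqrt{PQ}.
\]
Positive semidefiniteness gives $\|w+w'\|_K^2\le2\|w\|_K^2+2\|w'\|_K^2=2\sum(P+Q)$. The right-hand side is thus at most $4H(P,Q)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hell}]
We have $\|w\|_K=\|w'\|_K=1$, so $\sum wF'=\inner{w}{w'}_K\le1$. Put $s=\sqrt{ww'}$. Then $\BC(P_x,Q_x)=Ks(x)/\sqrt{F(x)F'(x)}$. By the Cauchy-Schwarz inequality and the symmetry of $K$,
\[
\sum_xP(x)\BC(P_x,Q_x)^2=\sum\frac{w\,(Ks)^2}{F'}\ge\frac{(\sum w\,Ks)^2}{\sum wF'}\ge\Big(\sum sF\Big)^2.
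\]
In the same way, the sum weighted by $Q$ is at least $(\sum sF')^2$. The average of the two sums is therefore at least
\[
\Big(\sum sF\Big)\Big(\sum sF'\Big)\ge\Big(\sum s\sqrt{FF'}\Big)^2=\BC(P,Q)^2.
\]
If all covariates coincide, then $P_x=P$ and $Q_x=Q$, and equality holds. The last claim follows from $\TV^2\le1-\BC^2\le2\,\TV$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Draw $(X,X')$ from $\Omega_P$. Put $a=\psi(X)$, $b=\psi(X')$, $U=\max(|a|,|b|)$ and $V=\min(|a|,|b|)$. With $\phi(t)=\mathrm{sgn}(t)|t|^\eta$, define $\Gamma=(a+b)(\phi(a)+\phi(b))\ge0$. The symmetry of $\Omega_P$ and H\"older's inequality give
\begin{equation}\label{eq:Gamma}
\EE\Gamma=2\sum_xP(x)\,\phi(\psi(x))\,(I+T)\psi(x)\le2\|\psi\|_{1+\eta}^\eta\,\|(I+T)\psi\|_{1+\eta}.
\end{equation}
Let $R=\eta^{-1/4}\ge2$. We bound $U^{1+\eta}$ on three events.

If $ab\ge0$, then $U^{1+\eta}\le\Gamma$.

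If $ab<0$ and $V\le U/R$, then
\[
\Gamma=(U-V)(U^\eta-V^\eta)\ge\tfrac12(1-R^{-\eta})U^{1+\eta}\ge\tfrac1{16}\,\eta\log(1/\eta)\,U^{1+\eta}.
\]

For the remaining event we use positive semidefiniteness. For $t>0$, the function $f=\mathbf 1\{\psi>t\}-\mathbf 1\{\psi<-t\}$ satisfies $\EE f(X)f(X')\ge0$. This says that $\Pr(ab<0,V>t)\le\Pr(ab>0,V>t)$. Integrating against $(1+\eta)t^\eta\dd t$ yields
\[
\EE[U^{1+\eta};\,ab<0,\,V>U/R]\le R^2\,\EE[V^{1+\eta};\,ab<0]\le R^2\,\EE[V^{1+\eta};\,ab>0]\le R^2\,\EE\Gamma.
\]
Altogether,
\[
\|\psi\|_{1+\eta}^{1+\eta}\le\EE U^{1+\eta}\le\Big(1+\frac{16}{\eta\log(1/\eta)}+\eta^{-1/2}\Big)\EE\Gamma,
\]
and~\eqref{eq:Gamma} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
\emph{Upper bound.} Let $\TV(P,Q)\le\eps$. Put $P^t=(1-t)P+tQ$, with balanced weights $w^t$, weighting matrix $\Omega^t$ and smoothing operator $T^t$. For $t\in(0,1)$ the support is fixed, and the map $\log w\mapsto w\,Kw$ has the positive definite Jacobian $\mathrm{diag}(P^t)+\Omega^t$. Hence $w^t$ is smooth on $(0,1)$. It is continuous on $[0,1]$ by Lemma~\ref{lem:weights}, because $K$ is bounded away from zero on the joint support.

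Let $\psi=\partial_t\log w^t$. Differentiation gives
\[
\partial_t\Omega^t(x,x')=\Omega^t(x,x')\big(\psi(x)+\psi(x')\big),\qquad (I+T^t)\psi=g:=\frac{Q-P}{P^t}.
\]
Here $\|g\|_{L^1(P^t)}\le2\eps$ and $|g|\le1/\min(t,1-t)$. For $\eta=1/\log(1/\eps)\le1/16$, it follows that $\|g\|_{L^{1+\eta}(P^t)}\le2e\,\eps\min(t,1-t)^{-1/2}$. By Proposition~\ref{prop:res},
\[
\TV(\Omega_P,\Omega_Q)\le\int_0^1\|\psi\|_{L^1(P^t)}\dd t\le\frac{C'\eps}{\eta\log(1/\eta)}
\]
with $C'$ universal. Now apply~\eqref{eq:joint}.

\emph{Lower bound.} Fix an integer $n\ge2$ and $\lambda\in(0,1]$. Choose samples $x_0,\dots,x_n$ with equally spaced covariates such that $K(x_j,x_l)=n^{-(j-l)^2}$. Define
\[
w_j=n^{2j},\qquad \psi_j=\lambda(-1)^jn^{-4j-1},\qquad w_j'=w_j(1+\psi_j).
\]
Let $W_{jl}=w_jw_lK(x_j,x_l)$, and define $W'$ from $w'$ in the same way. Then
\[
W_{jl}=n^{4j+1-(l-j-1)^2},\qquad W_{jl}\psi_j=\lambda(-1)^jn^{-(l-j-1)^2}.
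\]
Below, the implied constants are universal. The terms $|W_{jl}\psi_j|$ with $l\ne j+1$ sum to $O(\lambda)$. So do all the terms $|W_{jl}\psi_j\psi_l|$, because $|\psi_l|\le1/n$. In the entrywise $\ell_1$ norm we thus have $W'-W=\lambda E+O(\lambda)$, where $E_{j,j+1}=E_{j+1,j}=(-1)^j$ for $0\le j<n$ and all other entries of $E$ vanish. The matrix $E$ has norm $2n$, but only its first and last row sums are non-zero, and these equal $\pm1$.

The total masses $S$ and $S'$ of $W$ and $W'$ therefore differ by $O(\lambda)$. The matrices $W/S$ and $W'/S'$ are the balanced weighting matrices of their marginals $P$ and $Q$. For a universal $C_1\ge1$,
\[
\TV(P,Q)\le C_1\lambda/S,\qquad \TV(\Omega_P,\Omega_Q)\ge(n-C_1)\lambda/S.
\]
Take $n=\lfloor\log(1/\eps)/(5\log\log(1/\eps))\rfloor$. For small $\eps$ we have $S\le(n+1)^2n^{4n+1}\le1/\eps$, so we may take $\lambda=\eps S/C_1$. Then~\eqref{eq:joint} gives $\mc B(\eps)\ge(n/C_1-2)\eps$.
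\end{proof}

\subsection{Proofs of Section~\ref{sec:neg}}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Put $\eps=d^{-1/5}$ and $\gamma=1/5$. Suppose that a scheme for $K^{\otimes d}$ satisfies
\begin{equation}\label{eq:assume}
\sum_xP(x)\,\big|\EE_{P_x}f(Y)-\EE_{Q_x}f(Y)\big|\le\gamma\qquad\text{whenever }\TV(P,Q)\le\eps\text{ and }0\le f\le1.
\end{equation}
We derive a contradiction for large $d$. All asymptotic estimates below depend only on $K$. In particular, they are uniform in the scheme.

\medskip\emph{Step 1: two groups that the kernel links to each other.}
Let $G$ be a Gram matrix of $K$ on a finite set $\mc X$, and let $g^\top Gg<0$. Subtracting $(\mathbf 1^\top Gg/\mathbf 1^\top G\mathbf 1)\mathbf 1$ from $g$ does not increase $g^\top Gg$, so we may assume $\mathbf 1^\top Gg=0$. For small $t>0$, the vectors $\mathbf 1\pm tg$ are positive. After a common rescaling, they give positive vectors $u_+$ and $u_-$ with
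\[
u_+^\top Gu_+=u_-^\top Gu_-=1,\qquad c:=u_+^\top Gu_->1.
\]
Let $n$ be the least integer with $c^n\ge d^{9/20}$, and put
\[
\theta=\frac1{1+c^n},\qquad k=\lfloor d/n\rfloor,\qquad \tau=\frac{\log d}{\sqrt k},\qquad q=\lfloor\eps^2/\tau^2\rfloor.
\]
Then $n\asymp\log d$ and $\theta\asymp d^{-9/20}$. For large $d$ we have $\tau<1$ and $1\le q\le k$, and
\begin{equation}\label{eq:scales}
\sqrt k\log^2d=o(\theta k),\qquad \theta=o(q\tau^2).
\end{equation}
Let $\mc S=\mc X^n\times\{\pm1\}$, and let $s:\mc S\to\{\pm1\}$ return the last entry, which we call the label. Put $w_0(z,\pm1)=\prod_{l=1}^nu_\pm(z^{(l)})$, and define
\[
\Omega_0(\zeta,\zeta')=\frac{w_0(\zeta)\,K^{\otimes n}(\zeta,\zeta')\,w_0(\zeta')}{2+2c^n}\qquad(\zeta,\zeta'\in\mc S),
\]
where the kernel ignores the labels. This is a symmetric probability measure, under which the two labels agree with probability $\theta$. Its marginal $\mu_0$ gives each label probability $1/2$. All entries of $\Omega_0$ are at least $d^{-C_0}$, where $C_0$ depends only on $K$.

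\medskip\emph{Step 2: a family of data sets.}
Identify $x=(x_1,\dots,x_k)\in\mc S^k$ with a sample as follows. Its covariate concatenates the $k$ blocks from $\mc X^n$, padded to length $d$ with a fixed point of $\mc X$. Distinct elements of $\mc S^k$ receive distinct responses, so that every function on $\mc S^k$ is a function of the response. For $\sigma\in\{\pm1\}^k$, let
\[
P^\sigma(x)=\prod_{j=1}^k\mu_0(x_j)\big(1+\tau\sigma_js(x_j)\big),
\]
and let $\Omega^\sigma$ be its weighting matrix under the scheme. Write $\Pi=\Omega_0^{\otimes k}$ and $\mu=\mu_0^{\otimes k}$. By Definition~\ref{def:scheme}, there are functions $a,b\ge0$, depending on $\sigma$, such that
\begin{equation}\label{eq:factor}
\Omega^\sigma(x,x')=a(x)\,b(x')\,\Pi(x,x').
\end{equation}

\medskip\emph{Step 3: the weights cannot overcome the kernel.}
Fix $\sigma$. Let $a_0$ be the largest number for which $A=\{a\ge a_0\}$ has $P^\sigma(A)>\eps/3$. Then $P^\sigma(a>a_0)\le\eps/3$. Define $b_0$ and $B=\{b\ge b_0\}$ in the same way. By the Cauchy-Schwarz inequality, $P^\sigma(A)^2\le(1+\tau^2)^k\mu(A)$. Hence $\mu(A)\ge e^{-2\log^2d}$ for large $d$, and the same holds for $B$.

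Let $D_A(x)$ be the number of blocks that must be changed to bring $x$ into $A$. The bounded differences inequality~\cite{mcdiarmid} gives $\mu(A)\le\exp(-2(\EE_\mu D_A)^2/k)$, so $\EE_\mu D_A\le\sqrt k\log d$. The same holds for $D_B$. Put $r=\lceil4\sqrt k\log d\rceil$. By Markov's inequality, a pair drawn from $\Pi$ agrees with some element of $A\times B$ outside $r$ blocks with probability at least $1/2$. For each fixed set of $r$ blocks, this event has probability at most $d^{C_0r}\,\Pi(A\times B)$. Therefore $\Pi(A\times B)\ge\frac12(kd^{C_0})^{-r}$. Since $a_0b_0\,\Pi(A\times B)\le1$ by~\eqref{eq:factor}, we obtain from~\eqref{eq:scales} that
\begin{equation}\label{eq:ab}
a_0b_0\le2(kd^{C_0})^r=e^{o(\theta k)}.
\end{equation}
Now define the exceptional set
\[
\mc E=\{a>a_0\}\cup\{b>b_0\}\cup\Big\{x:\Big|\sum_j\sigma_js(x_j)-k\tau\Big|>\frac{k\tau}{\sqrt{\log d}}\Big\}.
\]
By Hoeffding's inequality, the third set has $P^\sigma$-probability at most $2d^{-1/2}$. Hence $P^\sigma(\mc E)\le\eps$ for large $d$. Draw $(X,X')$ from $\Omega^\sigma$, so that $X$ has law $P^\sigma$. Apply~\eqref{eq:assume} with $P=P^\sigma$, $Q=P^\sigma(\,\cdot\mid\mc E^c)$ and $f=\mathbf 1_{\mc E}$. As $Q_x(\mc E)=0$, this gives $\Pr(X'\in\mc E)\le\gamma$.

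Under $\Pi$, the number of blocks with equal labels is binomial with mean $\theta k$. It exceeds $2\theta k$ with probability at most $e^{-\theta k/3}$. On $\mc E^c\times\mc E^c$ we have $\Omega^\sigma\le a_0b_0\Pi$. Put $\xi_j=\sigma_j(s(X_j)+s(X_j'))$. By~\eqref{eq:ab}, with probability at least $1-\gamma-o(1)$,
\begin{equation}\label{eq:good}
\sum_{j=1}^k\xi_j=2k\tau(1+o(1))\qquad\text{and}\qquad\sum_{j=1}^k\xi_j^2\le8\theta k.
\end{equation}
These estimates are uniform in $\sigma$.

\medskip\emph{Step 4: the correlation test.}
Let $\sigma$ now be uniformly random. Let $J$ be a uniformly random subset of $\{1,\dots,k\}$ of size $q$, independent of $(\sigma,X,X')$. Define
\[
\varphi(x)=\frac{\pi}{4q\tau}\sum_{j\in J}\sigma_js(x_j),\qquad \Gamma_{\sigma,J}(x,x')=\sin\big(\varphi(x)+\varphi(x')\big).
\]
Condition on any $(\sigma,X,X')$ satisfying~\eqref{eq:good}. The sum $\sum_{j\in J}\xi_j$ then has mean $2q\tau(1+o(1))$ and variance at most $8\theta q$, which is $o(q^2\tau^2)$ by~\eqref{eq:scales}. So $\varphi(X)+\varphi(X')$ tends to $\pi/2$ in conditional probability. Writing $\inner{\cdot}{\cdot}$ for the entrywise inner product, we conclude that
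\[
\EE_{\sigma,J}\inner{\Omega^\sigma}{\Gamma_{\sigma,J}}\ge1-2\gamma-o(1).
\]
Let $\sigma'$ be $\sigma$ with the signs in $J$ reversed. The pair $(\sigma',J)$ has the same law as $(\sigma,J)$, and $\Gamma_{\sigma',J}=-\Gamma_{\sigma,J}$. Hence some choice of $\sigma$ and $J$ satisfies
\begin{equation}\label{eq:far}
\inner{\Omega^\sigma-\Omega^{\sigma'}}{\Gamma_{\sigma,J}}\ge2-4\gamma-o(1).
\end{equation}
On the other hand, $\BC(P^\sigma,P^{\sigma'})^2=(1-\tau^2)^q\ge1-\eps^2$, so $\TV(P^\sigma,P^{\sigma'})\le\eps$. Expand
\[
\Gamma_{\sigma,J}(x,x')=\sin\varphi(x)\cos\varphi(x')+\cos\varphi(x)\sin\varphi(x'),
\]
and apply~\eqref{eq:assume} to $f=(1+\cos\varphi)/2$ and to $f=(1+\sin\varphi)/2$. Changing the local laws from $P^\sigma_x$ to $P^{\sigma'}_x$ contributes at most $4\gamma$ to the left-hand side of~\eqref{eq:far}. Changing the law of the query contributes at most $2\eps$. Therefore $8\gamma\ge2-o(1)$, which is false for $\gamma=1/5$ and large $d$.
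\end{proof}

\subsection{Proofs of Section~\ref{sec:risk}}

We first construct the population weights. Approximate $P$ weakly by data sets $P^{(n)}$ carried by its support, on which $K\ge\kappa$ for some $\kappa>0$. Their balanced weights have $\|w^{(n)}\|_K=1$, and hence mass at most $\kappa^{-1/2}$. Along a subsequence they converge weakly to a measure $w$. By uniform continuity, $Kw^{(n)}\to Kw=F$ uniformly on the support. Passing to the limit in~\eqref{eq:balance} gives $Fw=P$.

\begin{lemma}[From weights to predictions]\label{lem:pred}
Every finite signed measure $\nu$ satisfies $\|K\nu/F\|_{L^2(P)}\le\|\nu\|_K$.
\end{lemma}

\begin{proof}
Put $g=K\nu/F$. Then $\|g\|_{L^2(P)}^2=\inner{gw}{\nu}_K\le\|gw\|_K\|\nu\|_K$, and $\|gw\|_K\le\|g\|_{L^2(P)}$ by~\eqref{eq:schur}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Define $\|\nu\|_*^2=\|y\nu\|_K^2+\|(1-y)\nu\|_K^2$. This is the seminorm of the kernel $K(z,z')(yy'+(1-y)(1-y'))$, whose values lie between $0$ and $K(z,z')$. Thus $\|\nu\|_*\le\|\,|\nu|\,\|_K$.

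Let $Q$ be the corrupted empirical measure, let $w'$ be its balanced weights, and put $\nu=w-w'$. Since $K(yw')=\wh m\,Kw'$, we have pointwise
\[
F\,(m_K-\wh m)=(1-\wh m)\,K(y\nu)-\wh m\,K((1-y)\nu).
\]
As $0\le\wh m\le1$, the Cauchy-Schwarz inequality and Lemma~\ref{lem:pred} give
\begin{equation}\label{eq:reduce}
\|\wh m-m_K\|_{L^2(P)}\le\|w-w'\|_*.
\end{equation}
Let $\wh P$ be the clean empirical measure, and put $\bar w=\wh P/F$. This is an average of $N$ independent random measures with mean $w$, so $\EE\|\bar w-w\|_*^2\le\mc N/N$. Moreover, $\bar w$ is the balanced weight of the measure $\bar P=(K\bar w)\,\bar w$. We claim that
\begin{equation}\label{eq:sample}
\EE H(\bar P,\wh P)^2\le2\mc N/N.
\end{equation}
Let $\tilde K(z,z')=K(z,z')/(F(z)F(z'))$. Then $\EE\tilde K(z,Z)=1$, and Lemma~\ref{lem:pred} applied to a point mass gives $\EE\tilde K(z,Z)^2\le\tilde K(z,z)$. In particular, $\mc N\ge1$. The density of $\bar P$ with respect to $\wh P$ at sample $i$ is $A_i+B_i$, where
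\[
A_i=\frac1N\sum_{j\ne i}\tilde K(Z_i,Z_j),\qquad B_i=\frac1N\tilde K(Z_i,Z_i).
\]
We have $(\sqrt{A_i+B_i}-1)^2\le(\sqrt{A_i}-1)^2+B_i\le(A_i-1)^2+B_i$, and $\EE B_i=\mc N/N$. Conditioning on $Z_i$ gives
\[
\EE(A_i-1)^2\le\frac{(N-1)(\mc N-1)+1}{N^2}\le\frac{\mc N}N.
\]
This proves~\eqref{eq:sample}.

Let $w^0$ be the balanced weights of $\wh P$. Lemma~\ref{lem:weights} gives $\|\bar w-w^0\|_*\le2H(\bar P,\wh P)$, and hence
\begin{equation}\label{eq:clean}
\big(\EE\|w-w^0\|_*^2\big)^{1/2}\le(1+2\sqrt2)\sqrt{\mc N/N}.
\end{equation}
The same lemma gives $\|w^0-w'\|_*\le2H(\wh P,Q)\le2\sqrt{2\eps}$ for every action of the adversary. Combining these two bounds with~\eqref{eq:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Put $r=h\sqrt d$. We may assume $r\le1$, as otherwise the claimed bound exceeds $1$. The function $(d-\|u\|_2^2/h^2)e^{-\|u\|_2^2/2h^2}=-h^2\Delta e^{-\|u\|_2^2/2h^2}$ has a non-negative Fourier transform. Hence every probability measure of the form $K(x,x')v(\mathrm dx)v(\mathrm dx')$ satisfies
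\begin{equation}\label{eq:disp}
\EE\|Z-Z'\|_2^2\le dh^2.
\end{equation}

\emph{Bias.} For $v=w$ we have $m_K(Z)=\EE[m(Z')\mid Z]$. Jensen's inequality and~\eqref{eq:disp} give $\|m_K-m\|_{L^2(P)}\le r$.

\emph{Degrees of freedom.} Apply Lemma~\ref{lem:pred} to a measure $\nu$ whose covariate is normal with mean zero and covariance $(2/d)I$. On the unit ball $K\nu\ge e^{-d/4}(1+2/r^2)^{-d/2}$, while $\|\nu\|_K^2=(1+4/r^2)^{-d/2}$. Therefore $\mc N\le e^{d/2}(1+2/r^2)^{d/2}\le(3/r)^d$.

\emph{Moving the covariates.} Let $z_i=Z_i+t\delta_i$ with $\|\delta_i\|_2\le\delta$ and $t\in[0,1]$. Let $w_i$ be the weights for which $\Omega_{ij}=w_iw_jK(z_i,z_j)$ has all row sums equal to $1/N$. As in the proof of Theorem~\ref{thm:tv}, they are smooth in $t$. With $\psi_i=\partial_t\log w_i$ and $T=N\Omega$, differentiating the row sums gives
\[
((I+T)\psi)_i=\frac1{h^2}\sum_jT_{ij}\inner{z_i-z_j}{\delta_i-\delta_j}.
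\]
Since $T$ is positive semidefinite, Jensen's inequality and~\eqref{eq:disp} give $\frac1N\sum_i\psi_i^2\le4d\delta^2/h^2$.

Let $\Phi$ be a feature map for the kernel that defines $\|\cdot\|_*$. The derivative of $\sum_iw_i\Phi(z_i,y_i)$ has two parts. The part due to the weights has squared norm at most $\sum_{i,j}\Omega_{ij}|\psi_i\psi_j|\le4d\delta^2/h^2$. The part due to the covariates has squared norm at most
\[
\sum_{i,j}\Omega_{ij}\left|\frac{\inner{\delta_i}{\delta_j}}{h^2}-\frac{\inner{\delta_i}{z_i-z_j}\inner{\delta_j}{z_i-z_j}}{h^4}\right|\le\frac{(1+d)\delta^2}{h^2}.
\]
The balanced weights $w^1$ of the moved sample thus satisfy $\|w^0-w^1\|_*\le4\sqrt d\,\delta/h=4d\delta/r$.

Lemma~\ref{lem:weights} gives $\|w^1-w'\|_*\le2\sqrt{2\eps}$. By~\eqref{eq:reduce} and~\eqref{eq:clean}, the root mean square error is at most
\[
r+4\sqrt{(3/r)^d/N}+3\sqrt\eps+4d\delta/r.
\]
Substituting the value of $r$ completes the proof.
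\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minmax}]
Choose $R,R'>0$ with $e^{-R^2/2h^2}=\eps^2$ and $e^{-R'^2/2h^2}=1/2$. Let $Z$ be uniform on $\{Re_1,\dots,Re_d\}$, where $d=N^3$ and the $e_j$ are the coordinate vectors. The adversary replaces $\lfloor\eps N\rfloor$ of the samples $(Re_j,0)$ by $(R'e_j,1)$. By symmetry, $F$ is constant on the support of $P$, where $F^2=KP\ge\eps^4$. Hence $\mc N\le\eps^{-4}$, and Theorem~\ref{thm:risk} proves the claim on the balanced estimate.

With probability tending to one, the query and the training covariates lie on distinct axes. Then $\wh\Omega_{ii}=1$ and $\wh\Omega_{ij}=v_iv_j$ for $i\ne j$, where $v_i=1/2$ for the replaced samples and $v_i=\eps^2$ otherwise. Fix $\beta$, and put $\ell_0=0$ and $\ell_i=(\beta-y_i)^2$ for $i\ge1$. Then $v^\top\ell/N$ converges to
\[
p(\beta)=(1-\eps)\eps^2\beta^2+\tfrac\eps2(1-\beta)^2>0.
\]
Put $a=(\wh\Omega\ell)_0=\eps^2v^\top\ell$ and $b=(\ell^\top\wh\Omega\ell)^{1/2}$. Since $b^2=(v^\top\ell)^2+O(N)$, we have $(a,b)/N\to(\eps^2,1)\,p(\beta)$.

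By~\cite[Theorems~3.2 and~4.2]{le}, dropping the entrywise constraint $\Omega\ge0$ does not change the maximum in~\eqref{eq:minmax}. For the log-determinant divergence, substitute $\Omega=\wh\Omega^{1/2}S\wh\Omega^{1/2}$. The objective becomes the inner product of $S$ with a symmetric matrix whose non-zero eigenvalues are $a\pm b$. By Hadamard's inequality, we may take $S$ diagonal in the eigenbasis of this matrix. Thus
\[
L(\beta)=\max\Big\{(a+b)s_1+(a-b)s_2~:~\sum_{i=1}^2(s_i-\log s_i-1)\le\rho\Big\}.
\]
This function of $(a,b)$ is continuous, positively homogeneous and at least $2a$.

The Bures-Wasserstein ball consists of the Gram matrices of the vectors $\phi_i+\delta_i$, where the $\phi_i$ are the columns of $\wh\Omega^{1/2}$ and $\sum_i\|\delta_i\|_2^2\le\rho$~\cite{bhatia}. In this case
\[
L(\beta)=2\max\Big\langle\phi_0+\delta_0,\sum_i\ell_i(\phi_i+\delta_i)\Big\rangle=2a+2\sqrt\rho\,b+O(\sqrt N),
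\]
because $\|\sum_i\ell_i\delta_i\|_2\le\sqrt\rho\,\|\ell\|_2$.

In both cases, the convex functions $L/N$ converge pointwise to a positive multiple of the strictly convex quadratic $p$. Their minimizers therefore converge to the minimizer of $p$, which is $1/(1+2\eps(1-\eps))$.
\end{proof}

\end{document}
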